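# On Dimension-Free Simultaneous Inference with Equal Batch Sizes in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence intervals for stochastic gradient descent (SGD) are usually calibrated by treating a batch-means covariance estimate as exact. With a fixed number of batches, their coverage can fall to zero as the dimension grows. We calibrate instead with all balanced contrasts of $K$ equal-sized batch means. For independent symmetric batch means, the coverage error is $O(\log K/K)$, with no condition on the dimension, the moments or the covariance. At level $1-p$, the worst-case undercoverage is asymptotically $2z\varphi(z)\log(K/p)/K$, where $z$ is the two-sided normal quantile and $\varphi$ the normal density. No exchangeable multiplier scheme has a better uniform rate, and a scheme can be uniformly consistent only if it asymptotically uses balanced signs. For least-squares SGD with symmetric errors, one run of length $n$ gives studentized simultaneous intervals whose coverage error vanishes whenever $d=o(n/\log n)$.

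## 1 Introduction

Stochastic gradient descent goes back to Robbins and Monro (1951) and is now the default way to fit a model to streaming data. Let $\zeta_1,\zeta_2,\dots$ be iid observations, let $f(\theta,\zeta)$ be a loss, and let $\theta^*\in\mathbb R^d$ minimize $F(\theta)=\mathbb E f(\theta,\zeta)$. Given a fixed $\theta_0$ and learning rates $\eta_i$, the iterates are

$$\theta_i=\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},\zeta_i).\tag{1}$$

Under regularity conditions, their average $\hat\theta_n$ satisfies $\sqrt n(\hat\theta_n-\theta^*)\to N(0,\Sigma)$ in distribution (Polyak and Juditsky, 1992). Here $\Sigma=A^{-1}SA^{-1}$, where $A=\nabla^2F(\theta^*)$ and $S$ is the second-moment matrix of $\nabla f(\theta^*,\zeta)$.

Batch-means estimators of $\Sigma$ were developed by Chen et al. (2020) and Zhu et al. (2023), and faster estimators by Wei et al. (2026) and Ni and Huo (2026). Singh et al. (2025) advocated batches of equal size. They also argued for *marginal-friendly* regions, that is, hyper-rectangles with sides $\hat\theta_{nj}\pm z^*(\hat\Sigma_{jj}/n)^{1/2}$. Following Robertson et al. (2021), they compute $z^*$ from $N(0,\hat\Sigma)$. Singh and Shukla (2026) proposed wild-bootstrap and $t$-copula versions for problems with fewer batches than parameters.

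These calibrations break down in high dimensions, even under ideal conditions. Suppose there are $m$ independent Gaussian batch means with identity covariance. Since $\hat\Sigma$ has rank at most $m-1$, each of these critical values is bounded by a constant depending only on $m$ and the level. The $d$ studentized errors are independent $t$ variables, up to scale. The coverage therefore decays geometrically in $d$. Adding batches is a limited remedy, because each batch must outlast the memory of the recursion (1).

The general theory of resampling does not remove this difficulty. Bootstrap bounds for maxima require tail conditions and deteriorate with $\log d$, even for symmetric data (Chernozhukov et al., 2022; Koike, 2024). Imai (2026) corrects for studentization, but still restricts the complexity of the index set. Closest to our work, Arlot et al. (2010) obtain nonasymptotic regions for symmetric vectors in any dimension. Their guarantee is one-sided, and it adds to the resampled quantile a remainder that requires a bound on the scale of the data.

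We show that equal batch sizes allow the dimension to be removed altogether. If half of the batch means are added and the other half subtracted, $\theta^*$ cancels. For independent symmetric batch means, this *balanced contrast* has exactly the law of the estimation error. We take the critical value from all such contrasts and prove three results.

1. The coverage error is at most $C\log K/K$ in both directions, with $C$ absolute (Theorem 1). The batch means may be heavy-tailed and differently distributed. Asymmetry enters through a squared Hellinger-type distance.
2. The logarithm cannot be removed, and we find the exact worst-case constant (Theorem 2). The rate is minimax among exchangeable multiplier schemes. The Efron, Gaussian and Rademacher bootstraps are not uniformly consistent (Theorem 3).
3. For SGD with a reflection symmetry, the guarantee holds in finite samples without a central limit theorem (Theorem 4). For well-conditioned least squares, the coverage error is $O(d\log^2n/n)$.

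The contrasts themselves are the classical half-samples (McCarthy, 1969). They do not form a group, so the exactness argument of Hartigan (1969) does not apply to them. Southworth et al. (2009) showed that the analogous balanced permutations can give misleading $p$-values. Our contribution is to bound this failure sharply, through an extremal problem for orderings of the discrete cube. The mixing estimate in Lemma 1 adapts the spherical sampling theorem of Klartag and Regev (2011), together with its proof.

Section 2 defines the regions and Section 3 gives the coverage bound. Section 4 treats sharpness, and Section 5 returns to SGD. The proofs are collected in the Supplement.

## 2 Proposed confidence regions

### 2.1 General multiplier regions

Let $K$ be a multiple of four, and divide $n=K(g+2b)$ iterates into $K$ consecutive blocks. In each block, skip the first $g\ge0$ iterates and split the rest into two batches of size $b$. Denote the batch means by $\bar\theta_1,\dots,\bar\theta_{2K}$, and set

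$$X_k=\frac{\bar\theta_{2k-1}+\bar\theta_{2k}}2,\qquad D_k=\frac{\bar\theta_{2k-1}-\bar\theta_{2k}}2,\qquad \hat\theta=\frac1K\sum_{k=1}^KX_k .$$

For $g=0$ we have $\hat\theta=\hat\theta_n$, and the $X_k$ are the collapsed batches in the lugsail estimator of Singh et al. (2025). The differences $D_k$ will determine the shape of the region, and the $X_k$ its size.

A *gauge* is a measurable real function $\psi(v)=\psi(v;D_1,\dots,D_K)$ that is unchanged when $v$, or any single $D_k$, changes sign. The marginal-friendly choice is

$$\psi(v)=\max_{j\le d}\frac{|v_j|}{\hat s_j},\qquad \hat s_j^2=\frac1K\sum_{k=1}^KD_{kj}^2,\tag{2}$$

where we assume $\hat s_j>0$. Regularized ellipsoids and studentized bands for linear predictors can be built from $\sum_kD_kD_k^\top$ in the same way.

A *multiplier scheme* is a random vector $W\in\mathbb R^K$, independent of the data, with $\sum_kW_k=0$. It defines

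$$\hat\pi(\theta)=\mathbb P_W\Big\{\psi\Big(K^{-1/2}\sum_kW_kX_k\Big)\ge\psi\big(\sqrt K(\hat\theta-\theta)\big)\Big\},\qquad \mathcal C_p=\{\theta:\hat\pi(\theta)>p\}.$$

Efron's bootstrap takes centred multinomial counts. A wild bootstrap takes $W_k=w_k-\bar w$ with iid $w_k$. Throughout, $\operatorname{miss}(p)=\mathbb P(\theta^*\notin\mathcal C_p)$.

### 2.2 Proposed choice of multipliers

We take $W$ uniform on the set of balanced sign vectors

$$\mathcal B=\Big\{\epsilon\in\{-1,1\}^K:\sum_k\epsilon_k=0\Big\}.$$

Let $\hat c$ be the $(\lfloor p|\mathcal B|\rfloor+1)$th largest of the values $\psi(K^{-1/2}\sum_k\epsilon_kX_k)$, $\epsilon\in\mathcal B$. With the gauge (2), the region is

$$\mathcal C_p=\prod_{j=1}^d\Big[\hat\theta_j-\frac{\hat c\,\hat s_j}{\sqrt K},\ \hat\theta_j+\frac{\hat c\,\hat s_j}{\sqrt K}\Big].\tag{3}$$

It depends on only $O(Kd)$ stored numbers and involves no $d\times d$ matrix. This scheme is used in every result except Theorem 3.

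## 3 Main results

### 3.1 Notations and assumptions

Let $Z$ be standard normal with density $\varphi$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $V_k=(X_k-\theta^*,D_k)$.

- **(A1)** (On the blocks). The vectors $V_1,\dots,V_K$ are independent.
- **(A2)** (On ties). Almost surely, the function $x\mapsto\psi(K^{-1/2}\sum_kx_k(X_k-\theta^*))$ on $\{-1,1\}^K$ takes the same value at $x$ and $y$ only if $y=\pm x$.

Assumption (A2) is needed only to exclude overcoverage. It holds if $\psi$ is a norm and $(X_k)_k$ has a density given $(D_k)_k$, because the two signed sums then have a joint density when $y\ne\pm x$.

To measure asymmetry, let $P_k$ and $\tilde P_k$ be the laws of $V_k$ and $-V_k$, and define

$$\gamma=\sum_{k=1}^K\frac12\int\frac{(dP_k-d\tilde P_k)^2}{dP_k+d\tilde P_k}\ \le\ \sum_{k=1}^K\int\Big(\sqrt{dP_k}-\sqrt{d\tilde P_k}\Big)^2 .$$

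Thus $\gamma=0$ exactly when every $V_k$ is symmetric. Finally, for $0<p<1$, let

$$\Delta=\frac{\log(3/p)\,\log(3K/p)}{K}.$$

### 3.2 Coverage of the regions

**Theorem 1.** *Under (A1), the following hold for every dimension and every gauge.*

(a) *For all $p$,* $\ \operatorname{miss}(p)\le2p+1/K+\gamma/2$.

(b) *If $\Delta\le1/40$, then* $\operatorname{miss}(p)\le p(1+20\Delta)+\gamma/2$.

(c) *If $\Delta\le1/40$ and (A2) holds, then* $\operatorname{miss}(p)\ge p(1-20\Delta)-\gamma/2$.

*In particular, under (A1) and (A2), there is an absolute constant $C$ such that*

$$\sup_{0<p<1}|\operatorname{miss}(p)-p|\le C\,\frac{\log K}K+\frac\gamma2.\tag{4}$$

*Proof.* See Supplement B.

**Remark 1.** The standard errors $\hat s_j$ need not be consistent. Underestimated variances, the main source of undercoverage in Singh et al. (2025), can change the shape of (3) but do not affect these bounds.

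**Remark 2.** In practice one draws $N$ vectors from $\mathcal B$ and takes the $r$th largest value, where $p=r/(N+1)$. The miss probability is then $\mathbb E\,q(\hat\pi(\theta^*))$, with $q(u)=\mathbb P\{\mathrm{Bin}(N,u)<r\}$. Since $q$ decreases from one to zero and has integral $p$, the bound (4) continues to hold.

**Remark 3.** If $K$ is a power of two, one may use only the $K-1$ nonconstant rows of the Sylvester–Hadamard matrix. With the constant row they form a group. Under symmetry and (A2), this gives exact coverage when $Kp$ is an integer (Hartigan, 1969; Koning and Hemerik, 2024). That construction depends on the labelling of the blocks and needs $K\ge1/p$. The region (3) does not depend on the labelling, and under symmetry its relative error vanishes once $K/\log^2(3/p)\to\infty$.

## 4 Sharpness and the necessity of balance

Let $\mathcal P_K$ consist of all laws, in all dimensions, that satisfy (A1), (A2) and $\gamma=0$ with the gauge (2). Define

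$$\kappa(p)=2z\varphi(z),\qquad\text{where }\ \mathbb P(|Z|>z)=p .$$

**Theorem 2.** *Let $K\to\infty$. Suppose $p=p_K$ stays bounded away from one and $\Delta\to0$. Then*

$$\sup_{\mathcal P_K}\operatorname{miss}(p)=p+(1+o(1))\,\kappa(p)\,\frac{\log(K/p)}K .$$

*For fixed $p$, we also have*

$$\inf_{\mathcal P_K}\operatorname{miss}(p)=p-(1+o(1))\,\kappa(1-p)\,\frac{\log K}K .$$

*Both statements remain true if arbitrary gauges are allowed.*

*Proof.* See Supplement C.1.

At the 95% level, the worst undercoverage over all dimensions and all symmetric laws is therefore asymptotically about $0.229\log K/K$.

We next ask whether other multipliers could do better. For a scheme $W$, let

$$\operatorname{err}(W)=\sup_{\mathcal P_K}\ \sup_{0<p<1}|\operatorname{miss}(p)-p| .$$

**Theorem 3.** *Every multiplier scheme satisfies* $\operatorname{err}(W)\ge\frac14\mathbb P(W\notin\mathcal B)$. *Moreover, as $K\to\infty$,*

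$$\Big(\frac{2\varphi(1)}5-o(1)\Big)\frac{\log K}K\ \le\ \inf_{W\text{ exchangeable}}\operatorname{err}(W)\ \le\ C\,\frac{\log K}K .$$

*Proof.* See Supplement C.2.

**Remark 4.** For the Rademacher wild bootstrap, $\|W\|^2=K(1-\bar w^2)$. The proof shows that this small deficit is fatal. With iid standard Gaussian $X_k$ and $\hat s_j=1$, coverage tends to zero as $d\to\infty$ whenever $p>\mathbb P(\bar w=0)$.

**Remark 5.** Divisibility by four is essential. If $K\equiv2\pmod4$, multiplication by a balanced vector changes the sign of $\prod_kx_k$. A statistic that ranks all vectors of one parity first then has $\hat\pi(\theta^*)=0$ with probability $1/2$. The construction in Supplement C.1 realizes such a statistic with the gauge (2).

## 5 Marginal and simultaneous inference for SGD

SGD blocks are dependent, but the skipped iterates make the dependence exponentially small. We use two assumptions.

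- **(A3)** (On symmetry). For every $v$, the vectors $\nabla f(\theta^*+v,\zeta)$ and $-\nabla f(\theta^*-v,\zeta)$ have the same law.
- **(A4)** (On forgetting). The $\eta_i$ are nonincreasing, $\operatorname{tr}S<\infty$, and for some $M>0$ and all $\theta,\theta',i$,
$$\mathbb E\big\|\theta-\theta'-\eta_i\{\nabla f(\theta,\zeta)-\nabla f(\theta',\zeta)\}\big\|^2\le(1-M\eta_i)\|\theta-\theta'\|^2 .$$

Constant learning rates are allowed. To avoid smoothness assumptions on the data, we add an independent $N(0,\sigma^2I_d)$ vector to each batch mean before forming (3). The value of $\sigma$ may be far below the statistical error. Put

$$\Lambda_n=\|\theta_0-\theta^*\|+\sqrt{\operatorname{tr}S}\,\sum_{i=1}^n\eta_i .$$

**Theorem 4.** *Under (A3) and (A4), the resulting hyper-rectangle satisfies all the bounds of Theorem 1, with $\gamma/2$ replaced by*

$$r_n=\sigma^{-1}\sqrt K\,\Lambda_n\,e^{-Mg\eta_n/2}.$$

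*Proof.* See Supplement D.

**Example 1.** Consider least squares for $y=x^\top\theta^*+\varepsilon$, where $\varepsilon$ is symmetric given $x$ and may be heteroscedastic. Then $\nabla f(\theta^*+v,\zeta)=xx^\top v-x\varepsilon$, so (A3) holds. Suppose that

$$A\succeq MI_d,\qquad \mathbb E[\|x\|^2xx^\top]\preceq LA,\qquad \mathbb E\|x\varepsilon\|^2<\infty .$$

Expanding the square gives (A4) for nonincreasing $\eta_i\le1/L$. For centred Gaussian covariates one may take $L=3\operatorname{tr}A$.

Assume $L/M=O(d)$ and that $\Lambda_n$ grows at most polynomially in $n$. Take $\eta_i=1/L$, $\sigma=n^{-2}$ and $g=b=\lceil C'd\log n\rceil$ with $C'$ large. Then $r_n=O(1/n)$ and $K\asymp n/(d\log n)$, so

$$\sup_p|\operatorname{miss}(p)-p|=O\Big(\frac{\log K}K\Big)=O\Big(\frac{d\log^2n}n\Big).$$

The first bound tends to zero whenever $d=o(n/\log n)$. In this range, letting $K$ grow more slowly also makes the fraction of skipped iterates vanish.

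For losses without symmetry, such as the logistic loss, symmetry appears in the limit. The hypothesis of the next result follows from the functional central limit theorem of Zhu and Dong (2021), under their conditions.

**Proposition 1.** *Fix $d$ and $K$, and take $g=\sigma=0$. Suppose the vectors $\sqrt b(\bar\theta_k-\theta^*)$, $k\le2K$, converge jointly in law to independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Then the miss probability of (3) converges, and its limit obeys all the bounds of Theorem 1 with $\gamma=0$.*

In this limiting model, the guarantee costs nothing in width to first order.

**Proposition 2.** *Let the batch means be iid $N(\theta^*,\Sigma/b)$ with all $\Sigma_{jj}>0$. Let $z^*$ be the $(1-p)$ quantile of $\max_j|Y_j|/\sqrt{\Sigma_{jj}}$ for $Y\sim N(0,\Sigma)$. If $p$ is fixed, $K\to\infty$ and $\log d=o(K)$, then, uniformly in $\Sigma$,*

$$\max_{j\le d}\Big|\frac{\hat c\,\hat s_j}{z^*\sqrt{\Sigma_{jj}/(2b)}}-1\Big|\to0\quad\text{in probability.}$$

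*Proof.* Both propositions are proved in Supplement D.

## 6 Discussion

With equal batch sizes, the number of batches needed for accurate simultaneous coverage depends on the confidence level and not on the number of parameters. The dimension still governs how long a batch must be, through forgetting and, for asymmetric problems, through $\gamma$. Theorems 1–3 use nothing specific to SGD. They apply to any independent observations and to independent simulation runs.

The finite-sample result for SGD requires (A3), and we have not bounded $\gamma$ for asymmetric losses in growing dimension. The constants in Theorem 1(b) and (c) are not optimized. At $p=0.05$ these parts apply from about $K=1900$, whereas part (a) applies to every multiple of four. Finally, the extremal laws in Theorem 2 are discrete and have exponential dimension. We do not know whether the factor $\log K$ is needed for Gaussian batch means and the gauge (2).

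# Supplementary material

## A Auxiliary results

We use four known results. In the first three, $x$ is uniform on $\{-1,1\}^K$, and $x_I=\prod_{k\in I}x_k$.

**Result 1** (Hypercontractivity; O'Donnell, 2014, Ch. 9). For $u=\sum_I\hat u(I)x_I$ and $0<\rho\le1$,
$$\sum_I\rho^{|I|}\hat u(I)^2\le\big(\mathbb E|u(x)|^{1+\rho}\big)^{2/(1+\rho)}.$$

**Result 2** (Hanson–Wright; Rudelson and Vershynin, 2013). There is an absolute $C$ such that, for symmetric $\Theta$ and $t>0$,
$$\mathbb P\big\{|x^\top\Theta x-\operatorname{tr}\Theta|>C(\sqrt t\,\|\Theta\|_F+t\|\Theta\|)\big\}\le2e^{-t}.$$

**Result 3** (Cramér; Feller, 1971, Ch. XVI). For $0\le t=o(K^{1/4})$, we have $\mathbb P(|\sum_kx_k|>t\sqrt K)\sim\mathbb P(|Z|>t)$.

**Result 4** (Latała and Oleszkiewicz, 1999). Let $Y$ be centred Gaussian, and let $E$ be closed, convex and symmetric with $\mathbb P(Y\in E)=\mathbb P(|Z|\le z)$. Then $\mathbb P(Y\in tE)\ge\mathbb P(|Z|\le tz)$ for $t\ge1$. The reverse inequality holds for $0<t\le1$.

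Let $G=\{x\in\{-1,1\}^K:\prod_kx_k=1\}$. This is a group under coordinatewise multiplication, and $\mu$ denotes its uniform law. Since four divides $K$, we have $\mathcal B\subset G$. Define
$$\mathcal Au(x)=\mathbb E_\epsilon u(x\epsilon),\qquad \epsilon\text{ uniform on }\mathcal B .$$
For nonempty $U\subset G$, let $\mathbb E_U$ denote the average over $U$, and put $C_U=\mathbb E_U[xx^\top]-I_K$.

The monomial $x_I$ is an eigenfunction of $\mathcal A$ with eigenvalue $\lambda_{|I|}=\mathbb E\epsilon_I$. The identity $\prod_k(1+t\epsilon_k)=(1-t^2)^{K/2}$ shows that odd eigenvalues vanish and that

$$\lambda_{2m}=(-1)^m\binom{K/2}m\Big/\binom K{2m},\qquad\frac{|\lambda_{2m}|}{|\lambda_{2m-2}|}=\frac{2m-1}{K-2m+1}.$$

Thus $\lambda_2=-1/(K-1)$, and $|\lambda_{2m}|$ decreases for $m\le K/4$. Since $\binom K{2m}\ge\binom{K/2}m^2$,

$$|\lambda_{2m}|\le(2m/K)^m.\tag{5}$$

On $G$ we have $x_I=x_{I^c}$, so only degrees up to $K/2$ occur.

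Suppose $\mu(U)\ge2e^{-a}$, so that $U$ has probability at least $e^{-a}$ in the cube. Its normalized indicator has Fourier coefficients $\mathbb E_Ux_I$. Result 1 and Parseval's identity give

$$\Big\{\sum_{|I|=2m}(\mathbb E_Ux_I)^2\Big\}^{1/2}\le\rho^{-m}e^{a\rho}\quad(0<\rho\le1),\qquad\sum_I(\mathbb E_Ux_I)^2\le e^a.\tag{6}$$

For $a\ge1$, the choice $m=1$, $\rho=1/a$ yields

$$\|C_U\|_F\le\sqrt2\,ea.\tag{7}$$

**Lemma 1.** *Let $1\le a\le s$ and $\Delta=as/K\le1/40$. If $U,J\subset G$ satisfy $\mu(U)\ge2e^{-a}$ and $\mu(J)\ge2e^{-s}$, then*

$$\Big|\frac{\mathbb E_J\mathcal A1_U}{\mu(U)}-1+\frac{\operatorname{tr}(C_UC_J)}{2(K-1)}\Big|\le212\Delta^2,\qquad\Big|\frac{\mathbb E_J\mathcal A1_U}{\mu(U)}-1\Big|\le13\Delta .$$

*Proof.* Expansion in monomials gives

$$\frac{\mathbb E_J\mathcal A1_U}{\mu(U)}=1+\sum_{m=1}^{K/4}\lambda_{2m}\sum_{|I|=2m}\mathbb E_Ux_I\,\mathbb E_Jx_I,$$

where the term $m=K/4$ carries an additional factor $1/2$. The term $m=1$ equals $-\operatorname{tr}(C_UC_J)/\{2(K-1)\}$. By (7) and $K\ge40$, its absolute value is at most $7.6\Delta$.

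For $2\le m\le s$, apply (6) with $\rho=1/a$ to $U$ and with $\rho=m/s$ to $J$. By (5) and Cauchy–Schwarz, the $m$th term is at most $e(2e\Delta)^m$ in absolute value. These bounds sum to at most $93\Delta^2$.

Put $m_0=\lfloor s\rfloor+1$, so that $2\le m_0\le2s$. By monotonicity of $|\lambda_{2m}|$ and the Parseval bound in (6), the remaining terms total at most

$$(2m_0/K)^{m_0}e^{(a+s)/2}\le(4es/K)^{m_0}\le(4e\Delta)^2\le119\Delta^2 .$$

This proves the first claim. The second follows from $7.6+212/40<13$. ∎

**Lemma 2.** *As $s\to\infty$, uniformly over $K$ and sets $J$ with $\mu(J)\ge2e^{-s}$, we can write $C_J=\sum_i\nu_iu_iu_i^\top+N$, with unit vectors $u_i$ and*

$$\nu_i>0,\qquad\sum_i\nu_i\le(2+o(1))s,\qquad\|u_i\|_\infty\le s^{-1/4},\qquad\|N\|_F=O(s^{3/4}).$$

*In particular, $\|C_J\|_F\le(2+o(1))s$.*

*Proof.* Let $(\nu_i,u_i)$ be the eigenpairs of $C_J$ with $\nu_i>\sqrt s$, and let $N$ be the rest of the spectral decomposition. The matrix $I_K+C_J$ is positive semidefinite with unit diagonal. Hence $(1+\nu_i)u_{ik}^2\le1$ for every $k$, and $\|N\|\le\sqrt s$.

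Set $\Theta=\sum_i\frac{\nu_i}{1+\nu_i}u_iu_i^\top$. For $x$ uniform on the cube and an independent $Y\sim N(0,I_K)$,

$$\mathbb Ee^{x^\top\Theta x/2}=\mathbb Ee^{x^\top\Theta^{1/2}Y}\le\mathbb Ee^{Y^\top\Theta Y/2}=\prod_i(1+\nu_i)^{1/2}.$$

Restricting to $J$ and using Jensen's inequality, the left side is at least $\exp(-s+\sum_i\nu_i/2)$. Therefore $\sum_i\{\nu_i-\log(1+\nu_i)\}\le2s$. Since each $\nu_i>\sqrt s$, the bound on $\sum_i\nu_i$ follows.

Conditioning on $J$ multiplies the probability in Result 2 by at most $e^s$. Apply that result to $N$ and integrate the tail to obtain

$$\|N\|_F^2=\operatorname{tr}(NC_J)\le C'\big(\sqrt s\,\|N\|_F+s^{3/2}\big).$$

This gives $\|N\|_F=O(s^{3/4})$. ∎

## B Proof of Theorem 1

### B.1 A deterministic statement

For an even function $h:G\to\mathbb R$, define

$$\pi_h(x)=\mathbb P_\epsilon\{h(x\epsilon)\ge h(x)\},\qquad R=\{x:\pi_h(x)\le p\},\qquad\beta=\beta_h(p)=\mu(R).$$

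Call $h$ *tie-free* if $h(x)=h(y)$ implies $y=\pm x$. We first prove the three bounds for $\beta$.

*Bound (a).* The pair $(x,x\epsilon)$ is exchangeable. As in the jackknife+ argument of Barber et al. (2021),

$$\mathbb P(x\in R,\ x\epsilon\in R)\le2\,\mathbb P\{x\in R,\ h(x\epsilon)\ge h(x)\}\le2p\beta .$$

All eigenvalues of $\mathcal A$ are at least $-1/(K-1)$, so the left side is at least $\beta^2-\beta(1-\beta)/(K-1)$. Hence $\beta\le2p+1/K$.

From now on, $a=\log(3/p)$ and $s=\log(3K/p)$. If $\Delta\le1/40$, then $K\ge40$ and $1/K\le\Delta/5$. A pair $\{x,-x\}$ then has measure $2^{2-K}\le e^{-s}=p/(3K)$.

*Bound (b).* We may assume $\beta>p$. Let $J$ consist of points of $R$ with the smallest values of $h$, chosen so that $2p/(3K)\le\mu(J)\le p/K$. Put $U=R\setminus J$, so that $\mu(U)\ge2p/3$. Every value of $h$ on $U$ is at least every value on $J$. Therefore

$$\mathcal A1_U(x)\le\pi_h(x)\le p\qquad(x\in J).\tag{8}$$

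Lemma 1 gives $(\beta-p/K)(1-13\Delta)\le p$, and so $\beta\le p(1+20\Delta)$.

*Bound (c).* Let $h$ be tie-free, and suppose that $\beta\le p(1-13\Delta)-p/K$. Choose an upper level set $U$ of $h$ with

$$p(1-13\Delta)-\frac p{3K}\le\mu(U)\le p(1-13\Delta).$$

Then $\mu(U)\ge2p/3$, and $J=U\setminus R$ has measure at least $2p/(3K)$. On $J$ we have $p<\pi_h\le\mathcal A1_U$. Lemma 1 now gives $p<p(1-13\Delta)(1+13\Delta)$, a contradiction. Hence $\beta\ge p(1-20\Delta)$.

### B.2 Return to the batch means

First let $\gamma=0$, and put $h_V(x)=\psi(K^{-1/2}\sum_kx_k(X_k-\theta^*))$. Balanced signs cancel $\theta^*$, so $\hat\pi(\theta^*)=\pi_{h_V}(\mathbf 1)$.

For $x\in G$, the data $xV=(x_kV_k)_k$ have the same law as $V$. The invariance of the gauge gives $h_{xV}(y)=h_V(xy)$. Averaging over $x\in G$ therefore yields

$$\operatorname{miss}(p)=\mathbb E\,\beta_{h_V}(p),\tag{9}$$

and (a)–(c) follow from B.1.

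For general $\gamma$, let $Q_k=(P_k+\tilde P_k)/2$ and $Q=\bigotimes_kQ_k$. The event in (A2) is invariant under sign changes, so (A2) passes to $Q$. Write $dP_k/dQ_k=1+\xi_k$. Each $\xi_k$ is odd, and $\sum_k\int\xi_k^2\,dQ_k=\gamma$.

The likelihood ratio is $\sum_I\xi_I$, where $\xi_I=\prod_{k\in I}\xi_k(V_k)$. These terms are orthogonal under $Q$. The miss event is invariant under $V\mapsto-V$, so terms with odd $|I|$ do not contribute to its probability. An indicator has variance at most $1/4$, and hence

$$|\operatorname{miss}(p)-Q(\theta^*\notin\mathcal C_p)|\le\frac12\Big(\sum_{|I|=2,4,\dots}\mathbb E_Q\xi_I^2\Big)^{1/2}\le\frac12(\cosh\gamma-1)^{1/2}.$$

This is at most $\gamma/2$ when $\gamma\le2$. For $\gamma>2$, the bound $\gamma/2$ is trivial.

To obtain (4), use (a) for $p<1/K$. For $p\ge1/K$ and large $K$, we have $\Delta\le1/40$ and $p\Delta\le(3/e)\log(3K^2)/K$, so (b) and (c) apply. The finitely many remaining $K$ are absorbed into $C$. ∎

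## C Sharpness

### C.1 Proof of Theorem 2

By passing to subsequences, we may assume that $p$ converges to a limit in $[0,1)$. Write $\kappa=\kappa(p)$ and $\chi=\kappa s/K$. Then $\kappa\asymp pa$, and $\kappa\sim pz^2\sim2pa$ if $p\to0$. Also $\chi=o(p)$, while $p/K$ and $p\Delta^2$ are $o(\chi)$.

Put $H_U=\mu(U)C_U=\mathbb E_\mu[1_U(xx^\top-I_K)]$. If $\mu(U)\sim p$ and $\mu(J)\ge2p/(3K)$, Lemma 1 reads

$$\mathbb E_J\mathcal A1_U=\mu(U)-\frac{\operatorname{tr}(H_UC_J)}{2(K-1)}+o(\chi).\tag{10}$$

*Upper bound.* Suppose $\beta_h(p)>p$, and take $U$ and $J$ as in (8). Bound (b) gives $\mu(U)\sim p$. By (8)–(10), it suffices to prove

$$\operatorname{tr}(H_UC_J)\le(2+o(1))\kappa s.\tag{11}$$

If $p\to0$, apply Lemma 2 to both sets. Cauchy–Schwarz bounds the trace by $(4+o(1))pas$, which is (11).

If $p$ has a positive limit, decompose $C_J$ as in Lemma 2. By (7), $\operatorname{tr}(H_UN)=O(s^{3/4})$. For each $u=u_i$,

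$$u^\top H_Uu\le\mathbb E_\mu\big((u^\top x)^2-z^2\big)_++\mu(U)(z^2-1).$$

The expectation equals $1-\mathbb E_\mu\min\{(u^\top x)^2,z^2\}$. The first $K-1$ coordinates of $x$ are independent and $\|u\|_\infty\le s^{-1/4}$. By the Berry–Esseen theorem, the right side is therefore, uniformly in $i$,

$$\mathbb E\big[(Z^2-1)1\{|Z|>z\}\big]+o(1)=\kappa+o(1).$$

Summing with weights $\nu_i$ proves (11).

*An extremal ordering.* Let $\ell(x)=K^{-1/2}\sum_kx_k$ and $U_0=\{x\in G:|\ell(x)|>z\}$. We have $z^2\le2a$, $a^2=o(K)$ and $s=a+\log K=o(\sqrt K)$. Result 3, applied to the first $K-1$ coordinates, thus describes the tails of $\ell$ under $\mu$ up to $\sqrt{2s}$. In particular, $\mu(U_0)\sim p$.

By permutation symmetry,
$$H_{U_0}=\kappa_K\frac{\mathbf1\mathbf1^\top-I_K}{K-1},\qquad \kappa_K=\mathbb E_\mu[1_{U_0}(\ell^2-1)].$$
Here $\kappa_K=O(\kappa)$ by (7). Also $\kappa_K\ge(1+o(1))\kappa$. This follows from the central limit theorem if $p$ has a positive limit, and from $\kappa_K\ge\mu(U_0)(z^2-1)$ otherwise.

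By (7), any set $E$ of measure $\delta p$ with $\delta\to0$ has $\|H_E\|_F=O(\delta p\log(3/(\delta p)))=o(\kappa)$. Consequently, whenever $\mu(U\triangle U_0)=o(p)$ and $\mu(E)\ge p/K$, (10) and (7) give

$$\mathbb E_E\mathcal A1_U=\mu(U)-\frac{K\kappa_K}{2(K-1)^2}\big(\mathbb E_E\ell^2-1\big)+o(\chi).\tag{12}$$

Fix $0<t<1/2$. The set $\{\ell^2\ge2(1-t)s\}$ has measure of order $(p/K)e^{ts}/\sqrt s$, which is much larger than $\chi$. We can therefore choose disjoint sets $U$ and $J$, both invariant under $x\mapsto-x$, such that

$$J\subset\{\ell^2\ge2(1-t)s\},\quad\mu(J)=(1-t)\chi,\quad\mu(U)=p-t\chi,\quad\mu(U\triangle U_0)=o(p).$$

The two prescribed measures are attained up to $2^{2-K}=o(\chi)$.

Let $h$ be an even tie-free function whose largest values lie on $U$ and whose next largest lie on $J$. Then $\pi_h\le\mathcal A1_U$ on $U$, and $\pi_h\le\mathcal A1_{U\cup J}$ on $J$. For a set $E$ of measure at least $p/K$, (12) gives

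$$\mathbb E_E\pi_h\le\begin{cases}p-t\chi+O(\kappa/K)+o(\chi),&E\subset U,\\[2pt] p+(1-2t)\chi-(1-t)\chi+o(\chi),&E\subset J.\end{cases}$$

Both bounds are eventually below $p$. Thus $\{\pi_h\ge p\}$ meets each of $U$ and $J$ in measure less than $p/K$, and

$$\mu\{\pi_h<p\}\ge p+(1-2t-o(1))\chi.\tag{13}$$

*Realization by a hyper-rectangle.* Extend $h$ to the cube by $h(x)=h(-x_1,x_2,\dots,x_K)+c$ for $x\notin G$, with $c$ chosen to avoid ties. Apply an increasing affine map so that $h$ takes values in $[1,1+1/K]$.

Take $d=2^K$, index the coordinates by $y\in\{-1,1\}^K$, and let $x_1,\dots,x_K$ be independent uniform signs. Set

$$X_{ky}=\theta^*_y+x_ky_kh(y),\qquad D_{ky}=x_k .$$

The $V_k$ are independent and symmetric, and every $\hat s_y$ equals one. Since $(1+1/K)(K-2)<K$, every sign vector $w$ satisfies

$$\max_y h(y)\Big|\sum_kw_kx_ky_k\Big|=Kh(wx).$$

So this law lies in $\mathcal P_K$ and has $\operatorname{miss}(p)=\beta_h(p)$. Letting $t\downarrow0$ in (13), and noting that $s\sim\log(K/p)$, proves the first assertion.

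Finally, a tie-free $h$ has $\pi_{-h}=1-\pi_h$. Hence $1-\beta_h(p)=\mu\{\pi_{-h}<1-p\}$. The upper bound and (13), both applied at level $1-p$, give the second assertion. ∎

### C.2 Proof of Theorem 3

Take $\theta^*=0$, and let $D_k$ be independent random signs times the vector of ones, so that $\psi=\|\cdot\|_\infty$. Independently, let all $X_{kj}$ be iid. We use the uniform law on $[-1,1]$ when $r=1$ and the standard normal law when $r=2$. Both models lie in $\mathcal P_K$.

Fix $w\in\mathbb R^K$ and let $d\to\infty$. In the uniform model, $\|\sum_kw_kX_k\|_\infty$ tends to the endpoint $\|w\|_1$. In the normal model, it is asymptotic to $\|w\|_2\sqrt{2\log d}$. In both cases,

$$\frac{\|\sum_kw_kX_k\|_\infty}{\|\sum_kX_k\|_\infty}\to\frac{\|w\|_r}{\|\mathbf1\|_r}\quad\text{in probability.}$$

Put $q_r^+=\mathbb P(\|W\|_r>\|\mathbf1\|_r)$ and $q_r^-=\mathbb P(\|W\|_r<\|\mathbf1\|_r)$. Dominated convergence gives
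$$q_r^+-o_{\mathbb P}(1)\le\hat\pi(0)\le1-q_r^-+o_{\mathbb P}(1).$$
Thus $\operatorname{miss}(p)\to0$ for $p<q_r^+$, and $\operatorname{miss}(p)\to1$ for $p>1-q_r^-$. Each of the four numbers $q_r^\pm$ is therefore at most $\operatorname{err}(W)$.

If $\|W\|_1=\|W\|_2^2=K$, then $\sum_k(|W_k|-1)^2=0$, and so $W\in\mathcal B$. It follows that $\omega:=\mathbb P(W\notin\mathcal B)\le4\operatorname{err}(W)$.

Now let $W$ be exchangeable. If $\omega\ge1/2$, the lower bound is already proved. Otherwise $W$ is uniform on $\mathcal B$ given $W\in\mathcal B$, so its $\hat\pi$ exceeds that of the balanced scheme by at most $\omega$. Take the extremal law of Theorem 2 for $p=\mathbb P(|Z|>1)$, and use $W$ at level $p+\omega$. This gives

$$\operatorname{err}(W)\ge(2\varphi(1)-o(1))\frac{\log K}K-\omega .$$

Combining this with $\omega\le4\operatorname{err}(W)$ proves the lower bound. The upper bound is (4). ∎

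## D Proofs for Section 5

**Proof of Theorem 4.** In each block, run a second recursion $\tilde\theta_i$ with the same data and learning rates, started at $\theta^*$ at the beginning of that block. Different blocks use disjoint data, so these paths are independent. By (A3), the transition kernels of $\tilde\theta_i-\theta^*$ commute with $v\mapsto-v$. Each path is therefore symmetric about $\theta^*$.

After the Gaussian perturbation, the batch means of the restarted paths satisfy (A1) with $\gamma=0$. The perturbations of $X_k$ and $D_k$ are independent and nondegenerate, so $\hat s_j>0$ and (A2) holds. Theorem 1 applies to them.

It remains to compare the two sets of batch means. Assumption (A4) with $\theta'=\theta^*$ and Minkowski's inequality give

$$(\mathbb E\|\theta_i-\theta^*\|^2)^{1/2}\le(\mathbb E\|\theta_{i-1}-\theta^*\|^2)^{1/2}+\eta_i\sqrt{\operatorname{tr}S}.$$

Thus $\mathbb E\|\theta_i-\theta^*\|^2\le\Lambda_n^2$ for $i\le n$. Iterating (A4) within a block shows that every retained iterate satisfies
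$$\mathbb E\|\theta_i-\tilde\theta_i\|^2\le\Lambda_n^2e^{-Mg\eta_n}.$$
The two stacked vectors of $2K$ unperturbed batch means are therefore at expected distance at most $\sqrt{2K}\Lambda_ne^{-Mg\eta_n/2}$.

The total variation distance between $N(u,\sigma^2I)$ and $N(u',\sigma^2I)$ is at most $\|u-u'\|/(2\sigma)$. Hence the two perturbed laws are within $r_n$ in total variation, and their miss probabilities differ by at most $r_n$. ∎

**Proof of Proposition 1.** The miss indicator is a scale-invariant function of the centred batch means. It is locally constant wherever all $\hat s_j>0$ and there are no ties. This set has probability one under the Gaussian limit. The continuous mapping theorem and Theorem 1 give the result. ∎

**Proof of Proposition 2.** Put $s_j^2=\Sigma_{jj}/(2b)$. Each $K\hat s_j^2/s_j^2$ is $\chi^2_K$. Exponential tail bounds and $\log d=o(K)$ give $\max_j|\hat s_j/s_j-1|\to0$ in probability. We may therefore replace $\hat s_j$ by $s_j$ in the definition of $\hat c$.

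Each contrast $K^{-1/2}\sum_k\epsilon_kX_k$ has law $N(0,\Sigma/(2b))$. Two contrasts have cross-covariance $\rho\Sigma/(2b)$, where $\rho=\epsilon^\top\epsilon'/K$. For independent uniform $\epsilon,\epsilon'\in\mathcal B$, we have $\mathbb E\rho^2=1/(K-1)$.

The indicator of a symmetric set has only even terms in its Hermite expansion. Its values at the two contrasts thus have covariance at most $\rho^2/4$. At each fixed point, the resampled distribution function is therefore unbiased for the true one and has variance at most $1/\{4(K-1)\}$.

Fix $0<t<1$. By Result 4, the true distribution function exceeds $1-p$ at $(1+t)z^*$ and is below $1-p$ at $(1-t)z^*$, by margins depending only on $t$ and $p$. Chebyshev's inequality gives $\hat c/z^*\to1$ in probability, uniformly in $\Sigma$. ∎
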